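# The Price of Few Epochs: Tight Adaptivity Bounds for Gaussian Process Level-Set Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

The TruVaR algorithm of Bogunovic, Scarlett, Krause and Cevher estimates a level set of a Gaussian process to accuracy $\epsilon$ in about $\log(1/\epsilon)$ epochs. We determine how far the number of epochs can be reduced, and at what cost. We prove a lower bound on the cost of every sequential policy, valid for all normalized kernels, pointwise costs and heteroscedastic noise. At high confidence, and up to logarithmic factors in cost and a factor of two in accuracy, it implies that $R$ batches cost at most
$$\operatorname{median}\big\{\epsilon^{-1/(2^R-1)},\ \epsilon/\sigma^2,\ \epsilon^{-1/R}\big\}$$
times as much as the Bayes-optimal sequential policy, where $\sigma^2$ bounds the noise variance from below. We construct examples attaining this factor in every regime. The number of batches needed for near-optimal cost therefore jumps from $\log\log(1/\epsilon)$ to nearly $\log(1/\epsilon)$ as $\sigma^2$ falls below $\epsilon$. We also show that, for every kernel, the leading term of the information-gain bound for TruVaR can be improved by at most a factor of about $1/\epsilon$.

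## 1 Introduction

In level-set estimation (LSE), one uses costly, noisy samples of an unknown function to decide where it exceeds a threshold. Bogunovic et al. [1] treated this problem together with Bayesian optimization (BO) under a Gaussian process (GP) prior. Each epoch of their algorithm, TruVaR, reduces the posterior variance on the unclassified points to a target value. Their cost bound is a sum over epochs of the prices of non-adaptive designs.

The form of this bound suggests that feedback is needed only once per epoch. This matters when feedback is slow, as when each round of measurements is a separate field campaign. It is then natural to ask whether all of the epochs are needed, and how much a fully sequential policy can gain over a policy that uses only a few.

One might expect the answer to depend on the dimension, the smoothness of the kernel, or the spread of the costs. We show that the gain is bounded in terms of the accuracy and the noise level, and we find its worst-case value up to logarithmic factors.

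### 1.1 Previous Work

Upper bounds for LSE under a GP prior appear in [1, 2, 3]. Mason et al. [4] give instance-dependent bounds in a non-Bayesian setting, with a matching lower bound for linear functions. Lower bounds for BO are known for particular kernel classes [5, 6]. These works do not compare batched and sequential policies.

For cumulative regret, $\log\log T$ batches suffice for minimax optimality in multi-armed bandits [7, 8] and kernelized bandits [9, 10]. We borrow the doubly exponential schedule from that literature, where the benchmark is the worst case over a function class. For the stronger goal of instance optimality, Tao et al. [11] and Tuynman and Degenne [12] show that roughly $\log(1/\Delta)/\log\log(1/\Delta)$ batches are needed when gaps can be as small as $\Delta$. The latter result covers thresholding with constant noise. Our benchmark is the optimal policy for each individual prior, and under constant noise it can be matched with exponentially fewer batches.

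Adaptivity does not help for linear problems under Gaussian priors [13], but LSE is nonlinear. For correlated stochastic covering, Ghuge et al. [14] obtain an $R$-round loss of about $s^{1/R}$, where $s$ is the number of scenarios. This gives no useful bound for a general GP. To our knowledge, no bound on the adaptivity gap of LSE that is polynomial in $1/\epsilon$ and $\log|D|$ for every kernel has been published, even for one batch.

Our proofs use three existing ideas: querying a union of solutions to simulated instances, as in stochastic matching [15]; Nazarov's argument for Gaussian polytopes [16]; and ridge leverage score sampling [17].

### 1.2 Contributions

We bound the cost of every sequential policy from below in terms of the design costs introduced in [1], at all pairs of scales (Theorem 3.1). No submodularity assumption is needed. From this we obtain a batch guarantee for every prior (Theorem 3.2) and an information-gain lower bound for every kernel (Corollary 3.1).

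We then show that the batch guarantee is tight (Theorem 4.1), which locates a transition in the number of batches at $\sigma^2=\epsilon$ (Corollary 4.1). Finally, we show that some loss in confidence is unavoidable, and that the guarantee fails for BO (Proposition 4.1).

## 2 Problem Setup and Proposed Algorithm

**Setup:** We use the model of [1]. The domain $D$ is finite, and $f$ is a zero-mean GP with $k(x,x)=1$. Sampling $x$ costs $c(x)>0$ and returns $f(x)$ plus independent $N(0,\sigma^2(x))$ noise. The kernel, costs, noise function and threshold $h$ are known. An instance has *noise floor* $\sigma>0$ if $\sigma^2(x)\ge\sigma^2$ for all $x$.

A *design* $S$ is a finite multiset of points, with total cost $c(S)$. Suppose that a policy has sampled $S$, adaptively or not. The posterior law of $f$ is then that of $\mu+e_S$, where $\mu$ is the posterior mean and $e_S$ is a centered Gaussian vector whose covariance depends only on $S$. Let $\sigma_S(x)$ be the standard deviation of $e_S(x)$, and define
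$$C^*(\xi,M)=\min\Big\{c(S):\max_{x\in M}\sigma_S(x)\le\xi\Big\},\qquad \rho_a(S,M)=\mathbb P\Big(\max_{x\in M}|e_S(x)|>a\Big).$$
The first quantity is the design cost of [1]. In the second, the probability is over $e_S$ alone.

**Batched algorithm:** Algorithm 1 keeps the elimination rule of TruVaR and runs each epoch as one batch. It solves its design problems exactly, so our results concern sampling cost and make no claim about running time.

> **Algorithm 1: Batched elimination**
>
> *Input:* accuracy $\epsilon$, targets $\xi_1,\dots,\xi_{R-1}$, confidence parameter $\beta$, cost cap $\bar C$.
>
> 1. Set $M_0=D$.
> 2. For $r=1,\dots,R-1$:
>    - If $C^*(\xi_r,M_{r-1})>\bar C$, stop with an arbitrary output. Otherwise, sample a design attaining this minimum.
>    - Let $\mu$ and $s$ be the posterior mean and standard deviation. Assign $x\in M_{r-1}$ to $H$ if $\mu(x)-\sqrt\beta s(x)>h$, to $L$ if $\mu(x)+\sqrt\beta s(x)<h$, and to $M_r$ otherwise.
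> 3. Sample a design minimizing $\rho_{\epsilon/2}(S,M_{R-1})$ subject to $c(S)\le\bar C$, and update $\mu$.
> 4. Assign $x\in M_{R-1}$ to $H$ if $\mu(x)>h+\epsilon/2$, to $L$ if $\mu(x)<h-\epsilon/2$, and to $M$ otherwise.

## 3 Theoretical Bounds

We measure performance by the accuracy criterion of [1]. The proofs are deferred to the supplementary material.

**Definition 3.1.** A partition $(H,M,L)$ of $D$ is *$\epsilon$-accurate* if $f>h$ on $H$, $f<h$ on $L$, and $|f-h|\le\epsilon/2$ on $M$.

- $\mathsf{OPT}(\epsilon,\delta)$ is the least budget with which a sequential, possibly randomized, policy outputs an $\epsilon$-accurate partition with probability at least $1-\delta$. The budget must be respected on every run, and the probability includes the draw of $f$.
- $\mathsf{OPT}_R(\epsilon,\delta)$ is the same quantity for policies using at most $R$ batches. The contents and size of a batch may depend on all earlier observations.

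Throughout, $\epsilon,\delta\in(0,\frac14)$ and $1\le R\le\log_2(1/\epsilon)$. We write $\ell=\log\frac{|D|}{\epsilon\delta}$. The constant $K$ and the constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $h$, unless stated otherwise.

### 3.1 General Result

**Preliminary definitions:** Let
$$\overline M(\eta)=\{x:|f(x)-h|\le\eta\}\ \text{ for }\eta<1,\qquad \overline M(\eta)=D\ \text{ for }\eta\ge1.$$
The epoch costs in [1, Thm. 3.1] are governed by $C^*(\xi,\overline M(\eta))$ with $\eta/\xi$ logarithmic. Using fewer epochs requires control of this quantity when $\xi$ is much smaller than $\eta$.

**Main result:** Every such design cost gives a lower bound on $\mathsf{OPT}$.

**Theorem 3.1.** *Consider any instance with noise floor $\sigma$, and fix $\epsilon\le\xi\le\eta\le1$. With probability at least $1-K\ell^2\delta/\epsilon$ over $f$,*
$$C^*\big(\xi,\overline M(\eta)\big)\le K\ell^3\,\min\Big\{\frac\eta\xi,\ \frac{\epsilon}{\sigma^2}+\frac{\epsilon\eta}{\xi^2}\Big\}\,\mathsf{OPT}(\epsilon,\delta).\tag{1}$$

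The idea is that a successful policy must learn $f$ accurately in a thin band around the threshold. Because the kernel is normalized, a band of width $\eta$ is covered by about $\eta/\xi$ bands of width $\xi$, each belonging to a perturbation of $f$ that still follows the prior. This gives the first term in the minimum.

For the second term, we cover at the finest scale $\epsilon$ and keep only a fraction $\epsilon^2/\xi^2$ of the samples. The summand $\epsilon/\sigma^2$ pays for making this subsampling reliable.

### 3.2 Results for Specific Settings

**A limited number of batches:** Define
$$\Gamma_R=\begin{cases}\epsilon^{-1/(2^R-1)}&\text{if }\sigma^2\ge\epsilon^{1+1/(2^R-1)},\\ \epsilon^{-1/R}&\text{if }\sigma^2\le\epsilon^{1+1/R},\\ \epsilon/\sigma^2&\text{otherwise.}\end{cases}$$
This is the median of the three expressions.

**Theorem 3.2.** *For every instance with noise floor $\sigma$, Algorithm 1 with suitable parameters gives*
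$$\mathsf{OPT}_R\big(2\epsilon,\ K\ell^3\delta/\epsilon\big)\le K\ell^5\,\Gamma_R\,\mathsf{OPT}(\epsilon,\delta).$$

Since $\Gamma_1=1/\epsilon$, adaptivity never saves more than about $1/\epsilon$, whatever the kernel and costs. Under constant noise, two, three and four batches reduce the loss to $\epsilon^{-1/3}$, $\epsilon^{-1/7}$ and $\epsilon^{-1/15}$.

The theorem is informative when $\delta$ is somewhat smaller than $\epsilon$, for example $\delta=\epsilon^2$. Such a choice affects the bounds of [1] only through the logarithmic parameter $\beta$.

**Homoscedastic noise and unit costs:** Let $\gamma_T$ be the maximum of $\frac12\log\det(\mathbf I+\sigma^{-2}\mathbf K_T)$ over $T$ points, where $\mathbf K_T$ is their kernel matrix. Up to logarithms, the leading term of the sufficient condition in [1, Cor. 3.1] is $T\gtrsim\sigma^2\gamma_T/\epsilon^2$.

**Corollary 3.1.** *Let $c\equiv1$, $\sigma^2(\cdot)\equiv\sigma^2$ and $K\ell^2\delta<\epsilon$. Suppose that some policy is $\epsilon$-accurate with probability at least $1-\delta$ using $T\ge1$ samples. Then $n=\lceil K\ell^3T/\epsilon\rceil$ satisfies*
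$$n\ge\frac{2\sigma^2\gamma_n}{\epsilon^2\big(2+\log(1+n/\sigma^2)\big)}.$$

Thus, for every kernel, that leading condition becomes necessary once $T$ is replaced by about $T/\epsilon$. The factor $1/\epsilon$ cannot be removed. For the identity kernel with $\sigma=1$, we have $\gamma_T=\Omega(|D|)$ when $T\ge|D|$, while Example 1 in Appendix D has $\mathsf{OPT}=O(\ell|D|/\epsilon)$.

## 4 Matching Examples

**Tightness:** The next result holds even though the batched policy is allowed a constant failure probability.

**Theorem 4.1.** *For all $\epsilon,\delta,R$ as above and all $\sigma>0$, there is an instance with $h=0$, noise floor $\sigma$, homoscedastic noise and $|D|=O(\epsilon^{-2}\log(1/\delta))$ such that*
$$\mathsf{OPT}_R(2\epsilon,0.01)\ge\frac{\Gamma_R}{K\ell^5}\,\mathsf{OPT}(\epsilon,\delta).$$
*There is also such an instance with unit costs, if $\Gamma_R$ is replaced by*
$$\Gamma_R'=\max\Big\{\epsilon^{-1/(2^R-1)},\ \min\{\epsilon/\sigma^2,1/\epsilon\}^{1/R}\Big\}.$$
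*In particular, $\Gamma'_R=\Gamma_R$ when $\sigma^2\ge\epsilon$ or $\sigma^2\le\epsilon^2$.*

**The number of epochs:** Together, Theorems 3.2 and 4.1 determine how many batches are needed for near-optimal cost.

**Corollary 4.1.** *Fix $s\ge0$ and $p\ge6$. Let $R^*$ be the least $R$ such that*
$$\mathsf{OPT}_R(2\epsilon,0.01)\le\log^p(1/\epsilon)\,\mathsf{OPT}(\epsilon,\epsilon^2)$$
*for all instances with $h=0$, $|D|\le\epsilon^{-3}$ and noise variances at least $\epsilon^s$. As $\epsilon\to0$,*
$$R^*=\begin{cases}(1+o(1))\log_2\log(1/\epsilon)&\text{if }s\le1,\\[2pt] \Theta_{s,p}\Big(\dfrac{\log(1/\epsilon)}{\log\log(1/\epsilon)}\Big)&\text{if }s>1.\end{cases}$$
*The same holds if only unit-cost instances are considered.*

The number of epochs in TruVaR is therefore nearly optimal in the worst case at low noise, and can be reduced exponentially when $\sigma^2\ge\epsilon$.

**Limits of the guarantee:** Two natural extensions of Theorem 3.2 are false. For BO, we follow [1] and call a reported set $\epsilon$-accurate if it contains every maximizer and only $\epsilon$-optimal points.

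**Proposition 4.1.**

*(a) For each $\epsilon<1/72$, there are arbitrarily large LSE instances with $h=0$ and*
$$\mathsf{OPT}_1(2\epsilon,1/3)\ge|D|^{\epsilon^2}\,\mathsf{OPT}(\epsilon,18\epsilon).$$
*Hence the failure probability in Theorem 3.2 cannot be reduced to $\delta/(54\epsilon)$.*

*(b) For large $N$, there are BO instances with $|D|=3N$ and $\epsilon=(\log N)^{-4}$ such that $\mathsf{OPT}(\epsilon,N^{-1/2})\le(\log N)^{O(1)}$ and $\mathsf{OPT}_1(2\epsilon,1/5)\ge N/2$.*

## 5 Conclusion

Our results describe the room for improvement in the LSE guarantees of [1]:

- **Sample complexity:** For every kernel, the leading information-gain term can be improved by at most about $1/\epsilon$.
- **Number of epochs:** The worst-case price of $R$ batches is $\Gamma_R$, up to logarithmic factors.
- **Relation to BO:** Although the two problems share an algorithm and an upper bound, adaptivity can save a factor exponential in a power of $1/\epsilon$ for BO.

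We have not optimized the logarithms or the factor of two in accuracy. For unit costs and $\epsilon^2<\sigma^2<\epsilon$, we only show that the price lies between $\Gamma_R'$ and $\Gamma_R$.

## References

[1] I. Bogunovic, J. Scarlett, A. Krause, V. Cevher. Truncated variance reduction: A unified approach to Bayesian optimization and level-set estimation. NIPS, 2016.

[2] A. Gotovos, N. Casati, G. Hitz, A. Krause. Active learning for level set estimation. IJCAI, 2013.

[3] S. Shekhar, T. Javidi. Multiscale Gaussian process level set estimation. AISTATS, 2019.

[4] B. Mason, R. Camilleri, S. Mukherjee, K. Jamieson, R. Nowak, L. Jain. Nearly optimal algorithms for level set estimation. AISTATS, 2022.

[5] J. Scarlett, I. Bogunovic, V. Cevher. Lower bounds on regret for noisy Gaussian process bandit optimization. COLT, 2017.

[6] J. Scarlett. Tight regret bounds for Bayesian optimization in one dimension. ICML, 2018.

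[7] V. Perchet, P. Rigollet, S. Chassang, E. Snowberg. Batched bandit problems. Ann. Statist., 2016.

[8] Z. Gao, Y. Han, Z. Ren, Z. Zhou. Batched multi-armed bandits problem. NeurIPS, 2019.

[9] Z. Li, J. Scarlett. Gaussian process bandit optimization with few batches. AISTATS, 2022.

[10] C. Ma, K. Chen, J. Scarlett. Batched kernelized bandits: Refinements and extensions. arXiv:2603.12627, 2026.

[11] C. Tao, Q. Zhang, Y. Zhou. Collaborative learning with limited interaction: Tight bounds for distributed exploration in multi-armed bandits. FOCS, 2019.

[12] A. Tuynman, R. Degenne. The batch complexity of bandit pure exploration. arXiv:2502.01425, 2025.

[13] G. Wasilkowski, H. Woźniakowski. Can adaption help on the average? Numer. Math., 1984.

[14] R. Ghuge, A. Gupta, V. Nagarajan. The power of adaptivity for stochastic submodular cover. ICML, 2021.

[15] S. Behnezhad, M. Derakhshan, M. Hajiaghayi. Stochastic matching with few queries: $(1-\varepsilon)$ approximation. STOC, 2020.

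[16] F. Nazarov. On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. Geometric Aspects of Functional Analysis, 2003.

[17] A. El Alaoui, M. Mahoney. Fast randomized kernel ridge regression with statistical guarantees. NIPS, 2015.

[18] T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. Proc. AMS, 1955.

[19] J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.

[20] D. Calandriello, A. Lazaric, M. Valko. Second-order kernel online convex optimization with adaptive sketching. ICML, 2017.

[21] M. Leadbetter, G. Lindgren, H. Rootzén. Extremes and Related Properties of Random Sequences and Processes. Springer, 1983.

---

# Supplementary Material

We write $\varphi$ for the standard normal density. For a standard normal $Z$, we use $\mathbb P(|Z|>t)\le e^{-t^2/2}$ and $\mathbb P(|Z-z|\le t)\le0.8t$.

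## A Proof of the General Lower Bound (Theorem 3.1)

Write $f(x)=\langle\phi_x,\theta\rangle$, with unit vectors $\phi_x\in\mathbb R^{|D|}$ and $\theta\sim N(0,I)$. For weights $\lambda\in\mathbb R_+^D$, put
$$A(\lambda)=\sum_x\frac{\lambda_x\phi_x\phi_x^\top}{\sigma^2(x)},\qquad \sigma_\lambda^2(x)=\phi_x^\top(I+A(\lambda))^{-1}\phi_x,\qquad c(\lambda)=\sum_x\lambda_xc(x).$$
Designs correspond to integer weights. Since $I+tA(\lambda)\succeq t(I+A(\lambda))$ for $0<t\le1$,
$$\lambda'\ge t\lambda\ \Longrightarrow\ \sigma^2_{\lambda'}(x)\le\sigma^2_\lambda(x)/t.\tag{2}$$

Anderson's inequality [18] states that decreasing the covariance of a centered Gaussian, in the semidefinite order, cannot decrease the probability of a symmetric convex set. Hence $\rho_a(S,M)$ is non-increasing in $S$. It is also non-decreasing and subadditive in $M$.

Set $\kappa=1/(8\log(|D|/\delta))$, so that $\kappa<1/10$. The first lemma adapts the argument of [16].

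**Lemma A.1.** *Every centered Gaussian vector $X\in\mathbb R^D$ satisfies*
$$\mathbb P(\|X\|_\infty>1-\kappa)\le\delta+5\,\mathbb P(\|X\|_\infty>1).$$

*Proof.* Let $s=\sqrt\kappa$. A coordinate with standard deviation below $s$ exceeds $1/2$ in absolute value with probability at most $e^{-1/(8\kappa)}=\delta/|D|$. These coordinates account for the term $\delta$.

Represent $X$ as a linear function of a standard Gaussian vector $\omega$. For the remaining coordinates, write the constraints $\pm X_x\le1$ as
$$Y_j:=\langle v_j,\omega\rangle-z_j\le0,\qquad \|v_j\|=1,\quad 0<z_j\le1/s.$$
Let $Y=\max_jY_j$. If one of these coordinates exceeds $1-\kappa$ in absolute value, then $Y>-\kappa/s=-s$.

Let $E_j$ be the set on which $-s<Y\le0$ and $j$ is the smallest maximizing index. Translation by $sv_j$ increases $Y_j$ by $s$ and every other $Y_i$ by at most $s$, so $j$ remains the smallest maximizing index. The sets $E_j+sv_j$ are therefore disjoint subsets of $\{Y>0\}$.

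On $E_j$, the translation multiplies the Gaussian density by
$$e^{-s\langle v_j,\omega\rangle-s^2/2}\ge e^{-1-\kappa/2}\ge1/4.$$
Thus $\mathbb P(-s<Y\le0)\le4\mathbb P(Y>0)$, and the claim follows. ∎

Let $C=\mathsf{OPT}(\epsilon,\delta)$. For $\epsilon/2\le a\le\eta\le1$, define
$$m(a,\eta)=\Big\lceil\frac{\eta\log(|D|/\delta)}{2\kappa a\,\varphi(2+|h|)}\Big\rceil=O(\ell^2\eta/a).$$

**Lemma A.2.** *With $m=m(a,\eta)$,*
$$\mathbb E_f\Big[\min_{c(S)\le mC}\rho_a\big(S,\overline M(\eta)\big)\Big]\le14m\delta.$$

*Proof.* **One run.** Run an optimal policy, and let $S$ and $\mu$ be its final design and posterior mean. Put
$$u(x)=\max\{|\mu(x)-h|,\epsilon/2\}.$$
Let $\Delta$ be the posterior probability that $|e_S(x)|>u(x)$ for some $x$.

Suppose that the output is accurate for both $\mu+e_S$ and $\mu-e_S$. Then $|e_S|\le|\mu-h|$ on $H\cup L$, and $|e_S|\le\epsilon/2$ on $M$. Both functions have the posterior law, so $\mathbb E\Delta\le2\delta$. The set $U=\{x:u(x)\le a\}$ satisfies
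$$\rho_a(S,U)\le\Delta.\tag{3}$$

Apply Lemma A.1 to $(e_S(x)/u(x))_x$ conditionally on the run, and then average. With probability at least $1-11\delta$, we have $|f-\mu|\le(1-\kappa)u$ everywhere. On this event, $u(x)>a$ implies $u(x)=|\mu(x)-h|$, and hence $|f(x)-h|\ge\kappa u(x)>\kappa a$. Therefore
$$\{x:|f(x)-h|\le\kappa a\}\subseteq U.\tag{4}$$

**Perturbed runs.** Draw $g_1,\dots,g_m$ from the prior, independently of each other and of $f$, and set
$$f_j=\sqrt{1-\eta^2}\,f+\eta g_j.$$
Simulate the policy on each $f_j$, obtaining $S_j$, $U_j$ and $\Delta_j$. Each $f_j$ has the prior law, so the preceding bounds apply to each run.

Condition on $f$ and fix $x\in\overline M(\eta)$. The values $f_j(x)$ are independent Gaussians with variance $\eta^2$. Their common mean differs from $h$ by at most
$$\sqrt{1-\eta^2}\,|f(x)-h|+\eta^2|h|\le\eta(1+|h|).$$
This includes the case $\eta=1$, in which the first term vanishes. Each value thus lies within $\kappa a$ of $h$ with probability at least $2\kappa a\varphi(2+|h|)/\eta$. By the choice of $m$, with probability at least $1-\delta$, every $x\in\overline M(\eta)$ has such an index $j$.

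By (4), we have $\overline M(\eta)\subseteq\bigcup_jU_j$ except with probability $\delta+11m\delta$. The design $\sum_jS_j$ costs at most $mC$. When the inclusion holds, (3) and the monotonicity and subadditivity of $\rho_a$ give
$$\rho_a\Big(\sum_jS_j,\overline M(\eta)\Big)\le\sum_j\Delta_j.$$
The expectation in the lemma is therefore at most $\delta+11m\delta+2m\delta$. ∎

If $\rho_a(S,M)\le0.3$, then $\sigma_S\le a$ on $M$, because $\mathbb P(|Z|>1)>0.3$. Markov's inequality now gives
$$\mathbb P\Big(C^*\big(a,\overline M(\eta)\big)>m(a,\eta)\,C\Big)\le47\,m(a,\eta)\,\delta.\tag{5}$$

The last ingredient is a form of leverage score sampling.

**Lemma A.3.** *Suppose that $\sigma_\lambda^2(x)\le\sigma^2(x)$ for all $x\in D$. Then some design $S$ satisfies $c(S)\le16\log(3|D|)\,c(\lambda)$ and $\sigma_S^2\le2\sigma_\lambda^2$ on $D$.*

*Proof.* The matrix Chernoff bound [19, Thm. 1.1] implies the following. If independent positive semidefinite $d\times d$ matrices have norms at most $1/t$ and their sum has mean $I$, then the sum is $\succeq I/2$ except with probability $de^{-t/8}$.

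Take $t=8\log(3|D|)$. Form $S$ by rounding each $t\lambda_x$ independently to an adjacent integer, preserving its mean. With $V=I+A(\lambda)$, the matrix
$$V^{-1/2}\big(I+A(S)/t\big)V^{-1/2}$$
has mean $I$. It consists of a deterministic positive semidefinite part, which can be split into arbitrarily small pieces, and independent Bernoulli terms of norm at most $\sigma_\lambda^2(x)/(t\sigma^2(x))\le1/t$.

Hence $I+A(S)\succeq I+A(S)/t\succeq V/2$ with probability at least $2/3$. Also, $c(S)\le2tc(\lambda)$ with probability at least $1/2$. Some outcome has both properties. ∎

**Proof of Theorem 3.1.** The first term of the minimum in (1) follows from (5) with $a=\xi$. If $\sigma<\epsilon$, this term is the smaller one, since $\epsilon/\sigma^2>1/\epsilon\ge\eta/\xi$.

Suppose that $\sigma\ge\epsilon$. Apply (5) with $a=\epsilon/2$, at widths $1$ and $\eta$. Except with probability $O(\ell^2\delta/\epsilon)$, there are designs $S_0$ and $S_1$ such that:

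- $c(S_0)=O(\ell^2C/\epsilon)$ and $\sigma_{S_0}\le\epsilon/2$ on $D$;
- $c(S_1)=O(\ell^2C\eta/\epsilon)$ and $\sigma_{S_1}\le\epsilon/2$ on $\overline M(\eta)$.

Set
$$\lambda=\frac{\epsilon^2}{\sigma^2}S_0+\frac{\epsilon^2}{\xi^2}S_1.$$
By (2), we have $\sigma_\lambda\le\sigma/2$ on $D$ and $\sigma_\lambda\le\xi/2$ on $\overline M(\eta)$. Lemma A.3 gives a design with $\sigma_S\le\xi$ on $\overline M(\eta)$ and cost $O(\ell^3C)(\epsilon/\sigma^2+\epsilon\eta/\xi^2)$. ∎

## B Proof of the Batch Guarantee (Theorem 3.2)

Let $C=\mathsf{OPT}(\epsilon,\delta)$ and $\beta=2\log(R|D|/\delta)=O(\ell)$. For $0\le r\le R$, choose
$$\xi_r=\begin{cases}\epsilon^{r/R}&\text{if }\epsilon/\sigma^2\ge\epsilon^{-1/R},\\ \epsilon^{(1-2^{-r})/(1-2^{-R})}&\text{otherwise,}\end{cases}\qquad \eta_r=\min\{1,2\sqrt\beta\,\xi_r\}.$$
In the first case, $\xi_{r-1}/\xi_r=\Gamma_R$. In the second, both $\epsilon\xi_{r-1}/\xi_r^2=\epsilon^{-1/(2^R-1)}$ and $\epsilon/\sigma^2$ are at most $\Gamma_R$.

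In either case, the minimum in (1) at $(\xi_r,\eta_{r-1})$ is $O(\sqrt\ell\,\Gamma_R)$. Since $\xi_R=\epsilon$, we also have $\eta_{R-1}/\epsilon=O(\sqrt\ell\,\Gamma_R)$. Put $m=m(\epsilon/2,\eta_{R-1})$. We can thus choose $\bar C=O(\ell^{7/2}\Gamma_RC)$ to be at least $mC$ and at least the right side of (1) for each of these pairs. The total cost is at most $R\bar C=O(\ell^5\Gamma_RC)$.

Let $\mathcal G$ be the event that all confidence intervals used in Step 2 contain the true values, and that (1) holds at $(\xi_r,\eta_{r-1})$ for all $1\le r<R$. A union bound gives $\mathbb P(\mathcal G^c)=O(R\ell^2\delta/\epsilon)$. On $\mathcal G$, induction shows that the cap is never exceeded, all assignments in Step 2 are correct, and $M_r\subseteq\overline M(\eta_r)$.

Let $\mathcal E$ be the event that Step 3 is reached and that afterwards $|f-\mu|>\epsilon/2$ somewhere on $M_{R-1}$. Given all observations, its probability is at most $\rho_{\epsilon/2}(S,M_{R-1})$, where $S$ is the last batch. On $\mathcal G$, this is at most the minimum in Lemma A.2 with $(a,\eta)=(\epsilon/2,\eta_{R-1})$. Hence
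$$\mathbb P(\mathcal E)\le\mathbb P(\mathcal G^c)+14m\delta.$$
On $\mathcal G\setminus\mathcal E$, the output is $2\epsilon$-accurate. The failure probability is therefore $O(\ell^3\delta/\epsilon)$. ∎

## C Proof of the Information-Gain Bound (Corollary 3.1)

For $\xi=\epsilon$ and $\eta=1$, inequality (1) does not involve $f$. It holds with positive probability, and hence surely. So there is a design $S$ with $|S|\le n$ and $\sigma_S\le\epsilon$ on $D$.

Put $V=I+A(S)$. Every design $S'$ of size at most $n$ satisfies $\operatorname{tr}(V^{-1}A(S'))\le n\epsilon^2/\sigma^2$. By monotonicity and concavity of $\log\det$,
$$\log\det(I+A(S'))\le\log\det(V+A(S'))\le\log\det V+n\epsilon^2/\sigma^2.$$

As in [20], apply $\log(1+t)\le\frac{t}{1+t}(1+\log(1+t))$ to the eigenvalues of $A(S)$, which are at most $n/\sigma^2$. Together with the trace bound for $S'=S$, this gives
$$\log\det V\le\big(1+\log(1+n/\sigma^2)\big)\,n\epsilon^2/\sigma^2.$$
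The maximum of $\log\det(I+A(S'))$ over $S'$ is $2\gamma_n$, which proves the claim. ∎

## D Proofs for the Matching Examples (Theorem 4.1 and Corollary 4.1)

Each example has $h=0$ and consists of $B=\lceil10^6\epsilon^{-1}\log(1/\delta)\rceil$ independent copies of an instance with at most $1/\epsilon$ points. We first give one bound for sequential policies and one for batched policies.

Let $i_{\max}=\lceil\log_2(4/\epsilon)\rceil$, let $\zeta_i=2^{-i}$ for $1\le i\le i_{\max}$, and now let $\beta=2\log(3i_{\max}|D|/\delta)$. Note that $\zeta_i>\epsilon/8$, $\sum_i\zeta_i^{-1}\le16/\epsilon$, and $i_{\max},\beta=O(\ell)$.

**Lemma D.1.** *Let $w_i(x)\ge0$ be deterministic weights, identical across copies. Suppose that, with probability at least $1-\delta/3$,*
$$C^*\big(\zeta_i/\sqrt\beta,\overline M(4\zeta_i)\big)\le\sum_{x\in\overline M(5\zeta_i)}w_i(x)\quad\text{for all }i.\tag{6}$$
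*Then $\mathsf{OPT}(\epsilon,\delta)\le2BW$, where $W=5\sum_i\zeta_i\sum_{x\text{ in one copy}}w_i(x)$. Condition (6) always holds for $w_i(x)=C^*(\zeta_i/\sqrt\beta,\{x\})$.*

*Proof.* Run the elimination scheme of [1] with optimal designs. That is, in epoch $i$, sample a cheapest design with $\sigma_S\le\zeta_i/\sqrt\beta$ on the unclassified points. All confidence intervals are valid with probability at least $1-\delta/3$. In that case, epoch $i$ starts with its unclassified points inside $\overline M(4\zeta_i)$, and the final partition is $\epsilon$-accurate.

Sum the right side of (6) over $i$. The copies contribute independently, each with mean at most $W$ and value at most $2W/\epsilon$. By the Chernoff bound, the total exceeds $2BW$ with probability at most $e^{-B\epsilon/6}\le\delta/3$. Stopping before this budget is exceeded proves the first claim. The second follows by adding the designs for individual points. ∎

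The next lemma says that, at some scale, a batched policy must resolve a sizable part of a wide band to a much finer precision.

**Lemma D.2.** *Let $X\subseteq D$ contain the same points from each copy. Let $\xi_0,\dots,\xi_R>0$ satisfy $\xi_0=1$ and $\xi_R\ge2\epsilon$. Suppose that an $R$-batch policy with final design $S$ is $2\epsilon$-accurate with probability at least $0.99$. Then, for some $1\le r\le R$,*
$$\mathbb E\,\big|\{x\in X:|f(x)|\le\xi_{r-1},\ \sigma_S(x)<\xi_r\}\big|\ge\frac{\xi_{r-1}|X|}{12R}.\tag{7}$$

*Proof.* Let $Y$ be Gaussian with density $p$ and standard deviation at least $\xi$. For $0\le t\le\xi$, we have $\sqrt{p(t)p(-t)}\ge e^{-1/2}p(0)$. Let $Q=(\xi/2,\xi]$. Integrating, and using the AM–GM and Cauchy–Schwarz inequalities respectively, gives
$$p(0)\le\frac{\mathbb P(|Y|\le\xi)}{\xi},\qquad p(0)\le\frac{2\sqrt e}{\xi}\sqrt{\mathbb P(Y\in Q)\,\mathbb P(Y\in-Q)}.\tag{8}$$

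Fix $x\in X$. Let $\mathcal F_r$ contain the policy's randomness and the results of the first $r$ batches. Given $\mathcal F_r$, let $s_r$ be the standard deviation of $f(x)$ and $p_r$ its density at zero.

The variable $s_r$ is $\mathcal F_{r-1}$-measurable, because batch $r$ is chosen in advance. Given $\mathcal F_{r-1}$, the posterior mean has an $N(0,s_{r-1}^2-s_r^2)$ increment, so Gaussian convolution shows that $(p_r)$ is a martingale.

Let $J$ be the first $r\ge1$ with $s_r<\xi_r$, or $\infty$ if there is none. Since $\{J=r\}\in\mathcal F_{r-1}$,
$$\varphi(0)=\mathbb E[p_R\mathbf 1_{J=\infty}]+\sum_{r=1}^R\mathbb E[p_{r-1}\mathbf 1_{J=r}].\tag{9}$$
On $\{J=r\}$, we have $s_{r-1}\ge\xi_{r-1}$ and $\sigma_S(x)\le s_r<\xi_r$. By the first inequality in (8), the $r$-th summand is at most
$$\mathbb P\big(|f(x)|\le\xi_{r-1},\ \sigma_S(x)<\xi_r\big)/\xi_{r-1}.$$

For the first term in (9), take $\xi=\xi_R$. Since $\xi/2\ge\epsilon$, each possible label of $x$ is wrong throughout at least one of $Q$ and $-Q$. Let $q_x$ be the probability that the policy fails and $|f(x)|\le\xi$. The second inequality in (8), followed by Cauchy–Schwarz, gives
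$$\mathbb E[p_R\mathbf 1_{J=\infty}]\le\frac{2\sqrt e}{\xi}\sqrt{0.8\,\xi\,q_x}\le3\sqrt{q_x/\xi}.$$

The fraction of points of $X$ with $|f(x)|\le\xi$ has mean at most $\xi$ and variance at most $\xi/B$. Hence the average of $q_x$ over $X$ is at most $0.01\xi+\sqrt{\xi/B}\le0.011\xi$. Averaging (9) over $X$, and using Jensen's inequality and $\varphi(0)-3\sqrt{0.011}>1/12$, proves (7). ∎

In the examples, $T$ denotes the budget of a policy as in Lemma D.2.

### Example 1: Independent points

Each copy is a single point, with unit cost and noise variance $v=\max\{\sigma^2,\epsilon\}$. Lemma D.1 with $w_i=1+v\beta/\zeta_i^2$ gives $\mathsf{OPT}(\epsilon,\delta)=O(Bv\ell/\epsilon)$.

Take $X=D$ and $\xi_r=(2\epsilon)^{(1-2^{-r})/(1-2^{-R})}$. For $r\ge1$, we have $\xi_r^2\le1/2$. A point with $\sigma_S(x)<\xi_r$ must therefore have been sampled at least $v(\xi_r^{-2}-1)\ge v/(2\xi_r^2)$ times. By (7),
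$$T\ge\frac{Bv}{24R}\cdot\frac{\xi_{r-1}}{\xi_r^2}=\frac{Bv}{24R}(2\epsilon)^{-1-1/(2^R-1)}.$$
The ratio of the two budgets is $\Omega(\epsilon^{-1/(2^R-1)}/\ell^2)$.

### A common form for the other examples

Let $G\ge2$ be an integer with $G^R\le1/(4\epsilon)$. Each copy has $n$ *target* points, and $X$ is the set of all targets. At each level $r=0,\dots,R$, the targets of a copy are partitioned into groups. Every group carries an independent standard Gaussian, and $g_r(x)$ denotes that of the level-$r$ group of $x$. Set
$$f(x)=\nu\sum_{r=0}^RG^{-r}g_r(x),$$
where $\nu$ normalizes the variance, so that $3/4\le\nu^2\le1$.

The noise variance is $\sigma^2$. We use Lemma D.2 with $\xi_r=G^{-r}/2$ for $r\ge1$. The right side of (7) is then at least
$$\frac{Bn}{24R\,G^{r-1}}.\tag{10}$$

### Example 2: Shared components with pointwise costs

Assume also that $G\le\epsilon/\sigma^2$. Take $n=G^{R-1}$. Level $0$ consists of singletons, and level $r\ge1$ has groups of size $G^{r-1}$. A target costs $Bn$ to sample. We add the following points:

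- For each target $x$, a point with value $g_0(x)$ and cost $1/G$.
- For each group at a level $r\ge1$, a *reference* point with a fresh standard Gaussian value $Z$ and cost $1/G$.
- For the same group, a *probe* with value $\sqrt{1-G^{-2}}Z+G^{-1}g$ and cost $G^{r-1}$, where $g$ is the group's variable.

Every point has unit variance, and a copy has at most $6n\le1/\epsilon$ points. All of them must be classified.

**Sequential cost.** We bound $C^*(\xi,\{x\})$ for $\xi\le1$. We use the fact that the posterior variance is at most the mean squared error of any estimator.

For a target, ignore the levels with $G^{-r}\le\xi/2$, whose total variance is at most $\xi^2/3$. Estimate each remaining term $G^{-r}g_r(x)$ with variance at most $\xi^2/(2R+2)$. At level $0$, this takes $\lceil2(R+1)\sigma^2/\xi^2\rceil$ samples. At level $r\ge1$, it suffices to sample both the probe and its reference
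$$\big\lceil4(R+1)G^{2-2r}\sigma^2/\xi^2\big\rceil$$
times. The errors are independent, so the total variance is below $\xi^2$. Summing geometric series, the cost is
$$O\Big(\frac1{G\xi}+\frac{R\sigma^2}{\xi^2}\Big).$$

For a level-$r$ probe, sample its reference $\lceil2\sigma^2/\xi^2\rceil$ times if $\xi\ge2/G$. Otherwise, sample the probe itself $\lceil\sigma^2/\xi^2\rceil$ times. In either case, the cost is $G^{r-1}\cdot O(1/(G\xi)+\sigma^2/\xi^2)$.

Each of the at most $3n$ other points can be sampled directly, at cost at most $(1+\sigma^2/\xi^2)/G$. Thus, over one copy,
$$\sum_xC^*(\xi,\{x\})=O\Big(Rn\Big(\frac1{G\xi}+\frac{\sigma^2}{\xi^2}\Big)\Big).$$
Since $\sigma^2/\epsilon\le1/G$, Lemma D.1 gives $\mathsf{OPT}(\epsilon,\delta)=O(R\ell^{3/2}Bn/G)$.

**Batched cost.** We may assume that $T<Bn$, so no target is sampled. Let $r$ be given by Lemma D.2. If the probe of a level-$r$ group is not sampled, then every target in that group has $\sigma_S(x)\ge\nu G^{-r}\ge\xi_r$. There are $Bn/G^{r-1}$ groups at this level, and at most $T/G^{r-1}$ of their probes are sampled.

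Let $N_b$ count the targets in group $b$ with $|f(x)|\le\xi_{r-1}$. Conditionally on levels $1,\dots,R$, this is a sum of $G^{r-1}$ independent indicators, each of mean at most $0.8\xi_{r-1}/\nu\le G^{1-r}$. Hence $\mathbb EN_b^2\le2$.

By Cauchy–Schwarz, the left side of (7) is at most
$$\mathbb E\sum_bN_b\mathbf 1\{\text{probe }b\text{ is sampled}\}\le\frac{\sqrt{2BnT}}{G^{r-1}}.$$
Comparison with (10) gives $T\ge Bn/(1152R^2)$. The ratio of the two budgets is $\Omega(G/\ell^5)$.

### Example 3: A tree with unit costs

Assume instead that $G^R\le\epsilon/\sigma^2$. A copy consists only of the $n=G^R$ leaves of a $G$-ary tree of depth $R$. A level-$r$ group is the set of leaves below a node of depth $r$. All costs are one.

**Sequential cost.** Fix a representative in each group. For $\xi=\zeta_i/\sqrt\beta$, let $r$ be the least level with $G^{-(r+1)}\le\xi/3$, or $r=R$ if there is none. Then $G^r\le\min\{3/\xi,G^R\}$. The difference between a point's value and that of its level-$r$ representative has variance at most $\xi^2/2$. Sampling the representative $\lceil2\sigma^2/\xi^2\rceil$ times therefore gives $\sigma_S\le\xi$ on the whole group.

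With probability at least $1-\delta/3$, all these differences are at most $\zeta_i$ in absolute value, for all $i$. Thus (6) holds with $w_i=\lceil2\sigma^2/\xi^2\rceil$ on the level-$r$ representatives and zero elsewhere. Over one copy,
$$\sum_xw_i(x)\le\frac3\xi+\frac{2G^R\sigma^2}{\xi^2}\le\frac{3\sqrt\beta}{\zeta_i}+\frac{2\epsilon\beta}{\zeta_i^2}.$$
Hence $\mathsf{OPT}(\epsilon,\delta)=O(\ell^{3/2}B)$.

**Batched cost.** Suppose that $k$ points from distinct level-$r$ groups have $\sigma_S<\xi_r$. Their prior covariance is $\succeq\frac34G^{-2r}I$, and conditioning subtracts a matrix of rank at most $T$. The trace of their posterior covariance is thus at least $\frac34(k-T)G^{-2r}$. It is also at most $\frac14kG^{-2r}$, so $k\le3T/2$.

The left side of (7) is therefore at most $\frac32TG^{R-r}$. Comparison with (10) gives $T\ge BG/(36R)$. The ratio of the two budgets is $\Omega(G/\ell^3)$.

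### Completing the proofs

**Theorem 4.1.** We have
$$\Gamma_R=\max\big\{\epsilon^{-1/(2^R-1)},\ \min\{\epsilon/\sigma^2,\epsilon^{-1/R}\}\big\}.$$
Example 1 supplies the first term of the maximum in both $\Gamma_R$ and $\Gamma_R'$. Examples 2 and 3 supply the respective second terms, up to a further factor of $8$, with
$$G=\big\lfloor\min\{\epsilon/\sigma^2,(4\epsilon)^{-1/R}\}\big\rfloor\quad\text{and}\quad G=\big\lfloor\min\{\epsilon/\sigma^2,1/(4\epsilon)\}^{1/R}\big\rfloor.$$
If either choice gives $G<2$, then the corresponding term is below $8$, and Example 1 suffices. ∎

**Corollary 4.1.** Here $\ell=\Theta(\log(1/\epsilon))$ and $K\ell^3\delta/\epsilon\to0$. By Theorem 3.2, it suffices for small $\epsilon$ to have $\Gamma_R\le\sqrt{\log(1/\epsilon)}$. This holds for
$$R=\Big\lceil\frac{2\log(1/\epsilon)}{\log\log(1/\epsilon)}\Big\rceil,$$
and, when $s\le1$, also for $R=\lceil\log_2(1+\log(1/\epsilon))\rceil$.

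Conversely, the unit-cost part of Theorem 4.1 forces $\Gamma'_{R^*}=O(\log^{p+5}(1/\epsilon))$. Taking logarithms gives
$$2^{R^*}=\Omega_p\Big(\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}\Big).$$
When $s>1$, we also have $\Gamma_R'\ge\epsilon^{-\min\{s-1,1\}/R}$, which gives a lower bound of this order on $R^*$ itself. ∎

## E Proof of the Limits of the Guarantee (Proposition 4.1)

Both constructions use noise variance one and independent standard Gaussians, with $N\to\infty$. The factor $\nu\to1$ normalizes the variance. The sequential policies stop if they would exceed the stated budgets.

**Part (a).** Fix $\epsilon$, and put $s=(2\log N)^{-1/2}$ and $\tau=6\epsilon$. There are $N$ targets of unit cost, with values
$$f(x)=\nu(Z+sg_x+\tau su_x).$$
There are also $N+1$ points of cost $N^{-2}$, with values $Z$ and $g_x$.

A sequential policy first estimates the cheap points to within $\epsilon/4$, at cost $o(1)$ and with failure probability $o(1)$. This also classifies them. With probability $1-o(1)$, all $|su_x|\le1$, so these estimates determine the sign of every target outside a subset of $\{x:|Z+sg_x|\le2\tau\}$.

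Except with probability $2.4\tau$, we have $|Z|>3\tau$. The undecided targets then satisfy $|sg_x|\ge\tau$, and the expected number of targets with this property is at most $N^{1-\tau^2}$. Each needs $O(\epsilon^{-2}\log N)$ direct samples. By Markov's inequality,
$$\mathsf{OPT}(\epsilon,18\epsilon)\le N^{1-36\epsilon^2+o(1)}.$$

A single batch of cost below $N/2$ leaves at least $N/2$ targets unsampled, chosen independently of $f$. Condition on a value of $Z$ with $|Z|\le1/2$. With probability $1-o(1)$, at least $N^{3/4-o(1)}$ of these targets satisfy $|Z+sg_x|\le\epsilon$.

Their variables $u_x$ are independent of $Z$, of the $g_x$, and of the output. Each such target's label is wrong at accuracy $2\epsilon$ on at least one of the events $su_x>1/2$ and $su_x<-1/2$, each of probability $N^{-1/4-o(1)}$. Some label is therefore wrong with probability $1-o(1)$. Since $\mathbb P(|Z|\le1/2)>1/3$, we obtain $\mathsf{OPT}_1(2\epsilon,1/3)\ge N/2$.

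**Part (b).** Put $\tau=(\log N)^{-2}$, so that $\epsilon=\tau^2$. Each of $N$ blocks has one point of cost $N^{-2}$ with value $Z_b$, and two unit-cost points with values $\nu(Z_b\pm\tau g_b)$. With probability $1-O(1/N)$, all $|Z_b|$ and $|g_b|$ are at most $2\sqrt{\log N}$. All values in block $b$ are then within $o(1/\log N)$ of $Z_b$.

A sequential policy estimates each $Z_b$ to within $\tau$. It keeps the blocks whose estimates are within $1/\log N$ of the largest, and these contain the maximizer.

To count the kept blocks, choose $t$ with $\mathbb P(Z_b>t)=(\log N)/N$. For large $N$, we have $\mathbb P(Z_b>t-2/\log N)\le2(\log N)/N$. With probability $1-O(1/N)$, the maximum of the $Z_b$ exceeds $t$ and, by the Chernoff bound, at most $8\log N$ blocks are kept.

The policy estimates the values in these blocks to within $\epsilon/4$ and reports the points within $\epsilon/2$ of the best estimate. This costs $(\log N)^{O(1)}$ and fails with probability $O(1/N)$.

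For the lower bound, let $b^*=\arg\max_bZ_b$. The gap between the two largest $Z_b$, multiplied by $\sqrt{2\log N}$, converges in law to a standard exponential [21]. So, with probability $1-o(1)$, both this gap and $|g_{b^*}|$ exceed $1/\log N$. The maximizer is then the unit-cost point of block $b^*$ indicated by the sign of $g_{b^*}$, and the other unit-cost point is more than $2\epsilon$ lower. An accurate output thus determines this sign.

A single batch of cost below $N/2$ misses both of these points with probability at least $1/2$. In that case, the sign is a fair coin given $b^*$ and the output. The failure probability is therefore at least $1/4-o(1)$, which exceeds $1/5$ for large $N$. ∎
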